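\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{standing}{Standing assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\Stat}{Stat}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ri}{ri}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title[Codimension in polynomial variational inequalities]{The codimension of polynomial variational inequalities with infinitely many solutions}
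\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many conditions a polynomial operator of degree at most $d$ must satisfy for its variational inequality on a closed convex semialgebraic set $K$ to have a solution set of dimension at least $k$. We show, without any constraint qualification, that these operators have codimension at least $k\binom{d+k}{k}$, and we characterize the sets $K$ for which equality holds. We compute the codimension in every degree for polyhedra, which covers complementarity problems, and for smooth strictly convex sets. For arbitrary $K$ we find its leading term as $d\to\infty$. For stationary points of polynomial and fractional programs we obtain the sharp bound $\binom{d+k}{k}-1$ and the corresponding leading term.
\end{abstract}

\maketitle

\section{Introduction}

Let $K\subset\R^n$ be a nonempty closed convex semialgebraic set. A polynomial map $F:\R^n\to\R^n$ defines a \emph{polynomial variational inequality} on $K$, with solution set
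\[
\Sol(K,F)=\{x\in K:\ \langle F(x),y-x\rangle\geq0\ \ \forall y\in K\}.
\]
For $K=\R^n_+$ this is the polynomial complementarity problem. Hieu \cite[Theorem 3.3]{Hieu} showed, under the Abadie constraint qualification, that a solution set of dimension $k$ forces the Jacobian matrix of a Karush--Kuhn--Tucker (KKT) map to have corank at least $k$. Here we ask how rare such problems are. Write $\cP_d$ for the space of real polynomials of degree at most $d$ on $\R^n$. Our object is the number
\[
c_k(K,d):=\codim\Sigma_k,\qquad \Sigma_k:=\{F\in\cP_d^n:\ \dim\Sol(K,F)\geq k\}.
\]
A generic family of problems with fewer than $c_k(K,d)$ parameters contains no problem with a solution set of dimension $k$ or more (Corollary~\ref{cor:fam}).

It is well known that a generic problem has isolated solutions. This was shown for complementarity problems in \cite{SS73,PN}, for semialgebraic variational inequalities in \cite{LLP18,Hieu20}, and for stationary points in \cite{DIL16}; see \cite{HIST,SV} for recent work on finiteness. In our notation, generic finiteness is the inequality $c_1(K,d)\geq1$. We are not aware of an earlier computation of $c_k(K,d)$ for nonlinear constrained problems.

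Our first main result, Theorem~\ref{thm:main}, states that
\[
c_k(K,d)\geq k\binom{d+k}{k}
\]
for every $K$. In particular, having infinitely many solutions costs at least $d+1$ conditions. For $d\geq2$, equality holds exactly when $K$ has a $k$-dimensional face whose normal cone has dimension $n-k$. Theorem~\ref{thm:exact} gives the exact value
\[
c_k(K,d)=s\binom{d+k}{k}-(k+1)(s-k)
\]
for two classes of sets. For a polyhedron with an $l$-dimensional lineality space one has $s=\max\{k,l\}$, and for a smooth strictly convex set one has $s=n$. In both cases almost all solution sets of dimension at least $k$ contain a piece of a $k$-plane. This is false for general $K$ (Example~\ref{ex:balls}). Our second main result, Theorem~\ref{thm:asym}, covers every $K$:
\[
c_k(K,d)=\gamma_k(K)\,\frac{d^k}{k!}+O(d^{k-1}),
\]
where the integer $\gamma_k(K)$ is expressed through the degrees of the $k$-dimensional algebraic pieces of $K$ and the normal cones along them. Theorem~\ref{thm:stat} gives the analogues of the two main results for stationary points of fractional programs.

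The main tool, Lemma~\ref{lem:key}, uses the rank deficiency found in \cite{Hieu} on the side of the cokernel. At each point of a $k$-dimensional solution set, the linearized problem has a cokernel of dimension at least $k$. A vector tangent to $\Sigma_k$ must vanish in all these cokernels, and a Hilbert function counts the resulting conditions.

The closest earlier work concerns unconstrained problems over algebraically closed fields. Tseng \cite{Tseng} proved, for a large range of degrees, that among tuples of hypersurfaces with an improper positive-dimensional intersection, those containing a line form the largest component. For $K=\R^n$ and $k=1$, Theorem~\ref{thm:exact} is a real counterpart of that result, and we take from \cite{Tseng} the idea of sorting solution sets by the dimension of their span. Slavov \cite{Slavov} determined, in large degree, the codimension of the hypersurfaces whose singular locus has dimension at least $k$. His formula has the leading term of Theorem~\ref{thm:stat}(b) for $K=\R^n$, and we follow him in separating subvarieties of small and large degree. Both papers cut by one equation at a time, whereas we work with tangent spaces and normal cones.

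Section~\ref{sec:pre} contains the preliminaries. The general bound is proved in Section~\ref{sec:low}, the exact values in Section~\ref{sec:exact}, and the asymptotic formula in Section~\ref{sec:asym}. Section~\ref{sec:stat} deals with stationary points.

\section{Preliminaries}\label{sec:pre}

\begin{standing}
The set $K\subset\R^n$ is closed, convex, and semialgebraic, $1\leq k\leq\dim K$, and $d\geq1$. We abbreviate
\[
A:=\binom{d+k-1}{k},\qquad B:=\binom{d+k}{k}.
\]
\end{standing}

\subsection{Patches and their families}

We use the following standard facts \cite{BCR98}, in which \emph{Nash} means semialgebraic and real analytic. A semialgebraic map has a semialgebraic section over its image. Its domain is a finite disjoint union of Nash submanifolds on each of which the map is Nash and of constant rank. The points whose fiber has a given dimension $j\geq 0$ form a semialgebraic set $S$, and the preimage of $S$ has dimension $\dim S+j$. In particular $\Sigma_k$ is semialgebraic. It is nonempty because it contains $F=0$.

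A \emph{patch} is a set $V\subset\R^n$ which, after a permutation of the coordinates, is the graph of a Nash map $U\to\R^{n-k}$ on a nonempty open box $U\subset\R^k$. It is \emph{flat} if $\dim\aff V=k$. Let $I(V)$ be the ideal of real polynomials vanishing on $V$. By analytic continuation, every nonempty open subset of $V$ has the same ideal, and hence the same affine hull, as $V$. The Zariski closure $\overline V\subset\C^n$ is irreducible of dimension $k$, and we write $\deg V$ for its degree.

A \emph{family of patches} over a Nash manifold $Y_0$ is given, after a permutation of the coordinates, by a Nash map
\[
\xi:Y_0\times U\to\R^n,\qquad \xi(y,u)=(u,\eta(y,u)).
\]
Its members are the patches $V_y:=\xi(y,U)$. When $y\in Y_0$ and $\dot y\in T_yY_0$ are given, $\dot\xi(u)$ denotes the derivative of $\xi(\cdot,u)$ at $y$ in the direction $\dot y$.

\begin{lemma}\label{lem:fam}
Let $Y\neq\emptyset$ and $Z_1,\dots,Z_r\subset Y\times\R^n$ be semialgebraic sets. Suppose that the fiber of $\bigcup_iZ_i$ over every $y\in Y$ has dimension at least $k$. Then there are an index $i$, a Nash manifold $Y_0\subset Y$ with $\dim Y_0=\dim Y$, and a family of patches over $Y_0$ such that $\{y\}\times V_y\subset Z_i$ for all $y\in Y_0$.
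\end{lemma}

\begin{proof}
A semialgebraic set of dimension at least $k$ has a $k$-dimensional image under some coordinate projection $\pi:\R^n\to\R^k$. There are finitely many pairs $(i,\pi)$. Hence, for one of them, there is a Nash manifold $Y_1\subset Y$ of dimension $\dim Y$ over which all fibers of $Z_i$ have $k$-dimensional image under $\pi$. The image $D$ of $Z_i\cap(Y_1\times\R^n)$ in $Y_1\times\R^k$ then has full dimension. A semialgebraic section $D\to Z_i$ is Nash on a nonempty open subset of $Y_1\times\R^k$, and this subset contains an open product $Y_0\times U$.
\end{proof}

\subsection{Hilbert functions}

The \emph{Hilbert function} $H_V(d)$ of a patch is the dimension of the space of restrictions to $V$ of the elements of $\cP_d$. It agrees with the affine Hilbert function of $\overline V$, so for fixed $V$
\begin{equation}\label{eq:hilb}
H_V(d)=\deg V\cdot d^k/k!+O(d^{k-1}).
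\end{equation}

\begin{lemma}\label{lem:count}
For each $x$ in a nonempty open subset $V'$ of a patch $V$, let $E_x\subset\R^\nu$ be a linear subspace of codimension at least $r$. Then the subspace $\{G\in\cP_d^\nu: G(x)\in E_x\ \forall x\in V'\}$ has codimension at least $rH_V(d)$.
\end{lemma}

\begin{proof}
The evaluations at points of $V'$ span a space of linear forms on $\cP_d$ of dimension $H:=H_V(d)$. Choose $x_1,\dots,x_H\in V'$ with independent evaluations. The map $G\mapsto(G(x_i))_i$ is onto $(\R^\nu)^H$, and it sends our subspace into $\prod_iE_{x_i}$.
\end{proof}

The next two estimates are known; compare \cite{Tseng} and \cite[Lemma 4.5]{Slavov}. We prove them for completeness. The count in (a) is a sumset inequality of Freiman type \cite{MR10}.

\begin{lemma}\label{lem:hilb}
Let $V$ be a patch and $m:=\dim\aff V$.
\begin{enumerate}
\item[\rm(a)] $H_V(d)\geq B+(m-k)A$.
\item[\rm(b)] If $d\geq n+1$, then $H_V(d)\geq\min\{\deg V,n+1\}\,\beta(d)$, where $\beta(d):=\binom{d-n-1+k}{k}$.
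\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume that $0\in U$. Order $\R^k$ by the sum of the coordinates, breaking ties lexicographically. For a polynomial $p\notin I(V)$, let $o(p)$ be the least exponent in the Taylor series of $p|_V$ at $u=0$. Then $o(pp')=o(p)+o(p')$, and by Gaussian elimination $o$ takes exactly $H_V(d)$ values on $\cP_d\setminus I(V)$. Let $a_0<\dots<a_m$ be its values for $d=1$. The first $k+1$ of them are $0$ and the unit vectors. Let $S_j$ be the set of sums of $d$ elements of $\{a_0,\dots,a_j\}$, with repetitions allowed. Then $H_V(d)\geq|S_m|$ and $|S_k|=B$.

Let $j>k$. Since $a_j$ exceeds $a_0,\dots,a_{j-1}$, it lies outside their convex hull $\Pi$, hence strictly beyond the hyperplane of some facet of $\Pi$. This facet contains $k$ affinely independent points $a_i$. Consider the sums of $d$ elements chosen among these points and $a_j$, with $a_j$ used at least once. They are $A$ distinct points outside $d\Pi\supset S_{j-1}$. Thus $|S_j|\geq|S_{j-1}|+A$.

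(b) For general linear forms $y_1,\dots,y_k,z$, the function field of $\overline V$ has degree $\deg V$ over $\C(y_1,\dots,y_k)$ and is generated over it by $z$. So the functions $y^\alpha z^j$ with $|\alpha|\leq d-n-1$ and $0\leq j<\min\{\deg V,n+1\}$ are linearly independent on $\overline V$.
\end{proof}

\subsection{Normal cones}

For $x\in K$, let $N_K(x)$ be the normal cone of convex analysis, and let $N(x)$ be its linear span. If $v\in N_K(x)$, then $\langle v,\cdot\rangle$ attains its maximum over $K$ at $x$. This has two consequences.
\begin{itemize}
\item[(N1)] If $\chi:(-\varepsilon,\varepsilon)\to K$ is differentiable, then $\chi'(0)\perp N(\chi(0))$.
\item[(N2)] If $Q\subset K$ is convex, then $N_K(x)$ is the same cone $N_K(Q)$ for all $x$ in the relative interior $\ri Q$, and this cone is orthogonal to $\aff Q$.
\end{itemize}
A face $Q$ of $K$ is \emph{perfect} if $\dim Q+\dim N_K(Q)=n$; compare \cite[Section 2.2]{Sch14}. The set $K$ is a perfect face of itself, and all nonempty faces of a polyhedron are perfect.
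\begin{itemize}
\item[(N3)] Let $V\subset K$ be a patch, and let $L$ be the linear space parallel to $\aff V$. If $\dim(L+N(x)^\perp)=k$ for some $x\in V$, then $Q:=K\cap\aff V$ is a perfect face of dimension $k$.
\end{itemize}
Indeed, in this case $\dim L=k$ and $N(x)^\perp\subset L$. Hence $x\in\ri Q$, and $N(x)=L^\perp$ by (N2). So $Q$ is the intersection of $K$ with the sets $x+v^\perp$, $v\in N_K(x)$, and is therefore a face.

A point $x$ belongs to $\Sol(K,F)$ exactly when $(x,F(x))$ belongs to the semialgebraic set $\{(x,v):x\in K,\ -v\in N_K(x)\}$. We fix a finite partition of this set into Nash submanifolds, called \emph{strata}, on each of which the projection $(x,v)\mapsto x$ has constant rank. If $\cM$ is a stratum and $(a,b)\in T_{(x,v)}\cM$, then
\begin{equation}\label{eq:strata}
a\in N(x)^\perp,\qquad\text{and}\qquad a=0\ \Longrightarrow\ b\in N(x).
\end{equation}
The first property is (N1). For the second, the constant rank theorem shows that $(0,b)$ is tangent to the fiber of $\cM$ over $x$, which lies in $\{x\}\times N(x)$.

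\section{Lower bounds for codimensions}\label{sec:low}

We first bound the number of ways in which the affine hull of a patch can move while the patch stays in $K$.

\begin{lemma}\label{lem:hull}
Consider a family of patches contained in $K$. Choose $y\in Y_0$ such that $m:=\dim\aff V_y$ is maximal, and let $L$ be the linear space parallel to $\aff V_y$. After shrinking $U$, the number
\[
s:=\dim\big(L+N(x)^\perp\big)
\]
does not depend on $x\in V_y$. Moreover, $T_yY_0$ has a subspace $T'$ of codimension at most $(m+1)(s-m)$ such that $\dot\xi(u)\in L$ for all $\dot y\in T'$ and $u\in U$.
\end{lemma}

\begin{proof}
The number $s$ is a semialgebraic function of $x$ with finitely many values, so it is constant over a smaller box. Shrinking $U$ does not change the affine hull of any member of the family.

Choose $u_0,\dots,u_m\in U$ such that the points $x_i:=\xi(y,u_i)$ are affinely independent, and put
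\[
T':=\{\dot y\in T_yY_0:\ \dot\xi(u_i)\in L\ \text{ for } i=0,\dots,m\}.
\]
By (N1), the class of $\dot\xi(u_i)$ modulo $L$ lies in $(L+N(x_i)^\perp)/L$, which has dimension $s-m$. This gives the bound on the codimension of $T'$.

For $y'$ near $y$, the points $\xi(y',u_i)$ are still affinely independent, so they span $\aff V_{y'}$ by the maximality of $m$. Hence, for fixed $u$, we have $\xi(y',u)=\sum_i\lambda_i(y')\xi(y',u_i)$ with smooth functions $\lambda_i$ whose sum is $1$. Differentiation gives
\[
\dot\xi(u)=\sum_i\dot\lambda_i\,x_i+\sum_i\lambda_i(y)\,\dot\xi(u_i).
\]
The first sum lies in $L$ because $\sum_i\dot\lambda_i=0$. The second lies in $L$ when $\dot y\in T'$.
\end{proof}

For $s\geq k$, put
\begin{equation}\label{eq:phi}
\varphi(s):=sB-(k+1)(s-k)=kB+(s-k)(B-k-1).
\end{equation}
This function of $s$ is constant if $d=1$ and strictly increasing if $d\geq2$.

Let $Y\subset\Sigma_k$ be a nonempty semialgebraic set. We apply Lemma~\ref{lem:fam} to the sets $\{(F,x)\in Y\times K:(x,F(x))\in\cM\}$, where $\cM$ runs over the strata. We obtain a Nash manifold $Y_0\subset Y$ of dimension $\dim Y$, a stratum $\cM$, and a family of patches $V_F\subset\Sol(K,F)$ such that
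\begin{equation}\label{eq:inM}
(x,F(x))\in\cM\qquad\text{for all }F\in Y_0,\ x\in V_F.
\end{equation}

\begin{lemma}\label{lem:key}
In this situation the following hold, with codimensions taken in $\cP_d^n$.
\begin{enumerate}
\item[\rm(a)] $\codim Y\geq kH_{V_F}(d)$ for every $F\in Y_0$.
\item[\rm(b)] $\codim Y\geq\varphi(s)+m-k$, where $m$ and $s$ are given by Lemma~\ref{lem:hull}.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $F\in Y_0$ and write $V=V_F$. For $x=\xi(F,u)$, put $W_x:=T_{(x,F(x))}\cM$. By \eqref{eq:strata}, $\dim W_x\leq n$. With $J_F$ denoting the Jacobian matrix, consider the linear map
\[
D_x:W_x\to\R^n,\qquad D_x(a,b)=b-J_F(x)a,
\]
which plays the role of the KKT Jacobian of \cite{Hieu}. Differentiating \eqref{eq:inM} with respect to $u$ gives
\begin{equation}\label{eq:ker}
\{(a,J_F(x)a):a\in T_xV\}\subset\ker D_x.
\end{equation}
Hence $D_x(W_x)$ has codimension at least $k$. Differentiating \eqref{eq:inM} in a direction $\dot F\in T_FY_0$ gives
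\begin{equation}\label{eq:var}
\big(\dot\xi(u),\ J_F(x)\dot\xi(u)+\dot F(x)\big)\in W_x.
\end{equation}
Thus $\dot F(x)\in D_x(W_x)$ for all $x\in V$. By Lemma~\ref{lem:count}, $T_FY_0$ has codimension at least $kH_V(d)$.

(b) Take $y=F$, $L$, and $T'$ as in Lemma~\ref{lem:hull}, and put $t:=s-m\geq0$. Let $W_x':=W_x\cap(L\times\R^n)$. By \eqref{eq:strata},
\[
\dim W'_x\leq\dim\big(L\cap N(x)^\perp\big)+\dim N(x)=n-t.
\]
Since $T_xV\subset L$, the $k$-dimensional space in \eqref{eq:ker} lies in $W'_x$. So $D_x(W'_x)$ has codimension at least $k+t$. For $\dot F\in T'$, the vector \eqref{eq:var} lies in $W'_x$, and therefore $\dot F(x)\in D_x(W_x')$. Lemma~\ref{lem:count} shows that $T'$ has codimension at least $(k+t)H_V(d)$ in $\cP_d^n$. Consequently
\[
\codim Y\geq(k+t)H_V(d)-(m+1)t.
\]
Put $j:=m-k$, so that $s=k+j+t$. By Lemma~\ref{lem:hilb}(a), the right-hand side is at least
\[
(k+t)(B+jA)-(k+j+1)t=\varphi(s)+j\big[(kA-B+k+1)+t(A-1)\big].
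\]
It remains to check that $kA-B+k+1\geq1$. This number equals $k$ if $d=1$, and it equals $1$ if $k=1$. If $k,d\geq2$, then $B=(1+k/d)A\leq kA$.
\end{proof}

The matching upper bounds come from solution sets that contain a flat patch.

\begin{lemma}\label{lem:up}
If $K$ has a perfect face $Q$ of dimension $s\geq k$, then $c_k(K,d)\leq\varphi(s)$.
\end{lemma}

\begin{proof}
Choose orthonormal affine coordinates $(u,w,z)\in\R^k\times\R^{s-k}\times\R^{n-s}$ with $0\in\ri Q$ and $\aff Q=\{z=0\}$. Split $F=(F^1,F^2,F^3)$ accordingly. Since $Q$ is perfect, $N_K(Q)=\{0\}\times C$ for a cone $C\subset\R^{n-s}$ with nonempty interior.

Let $Z$ be the set of pairs $(\ell,F)$ such that $\ell:\R^k\to\R^{s-k}$ is affine, $F\in\cP_d^n$, and $F^1,F^2$ vanish on the plane $\Lambda_\ell:=\{(u,\ell(u),0):u\in\R^k\}$. For each $\ell$ these are $sB$ independent linear conditions on $F$. So $Z$ is a manifold of dimension $\dim\cP_d^n-\varphi(s)$. Put $x_\ell:=(0,\ell(0),0)$, and let $Z'\subset Z$ be the open subset where
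\[
x_\ell\in\ri Q,\qquad -F^3(x_\ell)\in\operatorname{int}C,\qquad \det\frac{\partial F^2}{\partial w}(x_\ell)\neq0.
\]
Conditions on empty blocks are omitted. The set $Z'$ is nonempty: take $\ell=0$ and $F=(0,w,-v)$ with $v\in\operatorname{int}C$.

If $(\ell,F)\in Z'$, then a neighborhood of $x_\ell$ in $\Lambda_\ell$ consists of solutions, so $F\in\Sigma_k$. For a given $F$, the point $\ell(0)$ is one of the finitely many nondegenerate zeros of $F^2(0,\cdot,0)$, and it determines $\ell$ by the implicit function theorem. So the projection $Z'\to\Sigma_k$ has finite fibers, and $\dim\Sigma_k\geq\dim Z$.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{thm:main}
For every closed convex semialgebraic set $K$ and $1\leq k\leq\dim K$,
\[
c_k(K,d)\geq k\binom{d+k}{k}.
\]
If $d=1$, equality always holds. If $d\geq2$, equality holds if and only if $K$ has a perfect face of dimension $k$.
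\end{theorem}

\begin{proof}
Lemma~\ref{lem:key}(b) with $Y=\Sigma_k$ gives $c_k(K,d)\geq\varphi(s)\geq\varphi(k)=kB$. If $d=1$, then $\varphi$ is constant, and Lemma~\ref{lem:up} with $Q=K$ gives equality. Let $d\geq2$. A perfect face of dimension $k$ gives equality by Lemma~\ref{lem:up}. Conversely, equality forces $s=k$ because $\varphi$ is strictly increasing, and then (N3) provides the face.
\end{proof}

\begin{corollary}\label{cor:fam}
Let $\theta\mapsto F_\theta$ be a $C^1$ map from $\R^r$ to $\cP_d^n$, where $r<c_k(K,d)$. Then, for almost every $G\in\cP_d^n$,
\[
\dim\Sol(K,F_\theta+G)<k\qquad\text{for all }\theta\in\R^r.
\]
In particular, if $r\leq d$, then for almost every $G$ all these solution sets are finite.
\end{corollary}

\begin{proof}
The exceptional maps $G$ form the image of $\Sigma_k\times\R^r$ under the $C^1$ map $(F,\theta)\mapsto F-F_\theta$. The domain is a finite union of manifolds of dimension less than $\dim\cP_d^n$, so the image has measure zero. The last assertion follows from $c_1(K,d)\geq d+1$.
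\end{proof}

\section{Polyhedral and strictly convex constraint sets}\label{sec:exact}

We call $K$ \emph{smooth and strictly convex} if it has nonempty interior, each boundary point lies on exactly one supporting hyperplane, and this hyperplane meets $K$ in that point only.

\begin{theorem}\label{thm:exact}
Assume that one of the following holds:
\begin{enumerate}
\item[\rm(a)] $K$ is a polyhedron whose lineality space has dimension $l$, and $s_0:=\max\{k,l\}$;
\item[\rm(b)] $K$ is smooth and strictly convex, and $s_0:=n$.
\end{enumerate}
Then, for every $d\geq1$,
\[
c_k(K,d)=s_0\binom{d+k}{k}-(k+1)(s_0-k).
\]
Moreover, the maps $F\in\Sigma_k$ whose solution set contains no flat patch form a set of dimension less than $\dim\Sigma_k$.
\end{theorem}

\begin{proof}
A polyhedron has faces of all dimensions from $l$ to $\dim K$. In case (b), $K$ itself is a perfect face of dimension $n$. So Lemma~\ref{lem:up} gives $c_k(K,d)\leq\varphi(s_0)$ in both cases.

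Let $V\subset K$ be a patch, let $L$ be the linear space parallel to $\aff V$, and let $x\in V$. We claim that $\dim(L+N(x)^\perp)\geq s_0$. In case (a), this holds because $\dim L\geq k$ and $N(x)^\perp$ contains the lineality space. In case (b), it is clear if $x$ is an interior point. Otherwise $x+N(x)^\perp$ is the supporting hyperplane at $x$. It meets $K$ only at $x$, so it does not contain $V$, and hence $L+N(x)^\perp=\R^n$.

By the claim, Lemma~\ref{lem:key}(b) gives $\codim Y\geq\varphi(s_0)+m-k$ for every nonempty semialgebraic $Y\subset\Sigma_k$. The choice $Y=\Sigma_k$ proves the formula. Now let $Y$ be the set in the last assertion. It is defined by a first-order formula, so it is semialgebraic. If it is nonempty, then $m>k$, and therefore $\codim Y>\varphi(s_0)$.
\end{proof}

\begin{example}
For polynomial complementarity problems, and likewise on boxes and simplices, we get $c_k=k\binom{d+k}{k}$, whatever the value of $n$. Thus the problems with infinitely many solutions have codimension exactly $d+1$. On a Euclidean ball in $\R^n$ they have codimension exactly $n(d-1)+2$.
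\end{example}

\section{Arbitrary constraint sets in high degree}\label{sec:asym}

A \emph{normal field} along a patch $V\subset K$ is a polynomial map $G:\R^n\to\R^n$, of any degree, with $G(x)\in N_K(x)$ for all $x\in V$. Let $E_x(V)$ be the linear span of the values at $x$ of all normal fields along $V$. We define
\[
\rho(V):=\min_{x\in V}\codim E_x(V),\qquad \gamma_k(K):=\min_{V\subset K}\ \deg V\cdot\rho(V),
\]
where the second minimum is over all patches in $K$. By (N1), $E_x(V)\subset(T_xV)^\perp$, so $\rho(V)\geq k$. A flat patch in $\ri K$ has $\rho(V)=\dim K$. Hence $k\leq\gamma_k(K)\leq\dim K$.

\begin{remark}
Suppose, as in \cite{Hieu}, that $K$ is given by convex polynomial inequalities $g_i\leq0$ and affine equations $h_j=0$, and that the Abadie constraint qualification holds. Let $K_\alpha$ be the pseudo-face on which the set of active inequalities is $\alpha$. On $K_\alpha$, the normal cone is generated by the polynomial maps $\nabla g_i$, $i\in\alpha$, and $\pm\nabla h_j$. So for $V\subset K_\alpha$,
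\[
\rho(V)=n-\max_{x\in V}\rank\begin{bmatrix}\nabla g_\alpha(x)&\nabla h(x)\end{bmatrix}.
\]
This equals $\dim K_\alpha$ if the active gradients are linearly independent on $K_\alpha$. Such patches suffice to compute $\gamma_k(K)$, because shrinking a patch preserves its degree and does not increase $\rho$.
\end{remark}

The following lemma says that patches of bounded degree depend on a bounded number of parameters. Put $C_0:=n\binom{n+k+1}{k+1}$.

\begin{lemma}\label{lem:freeze}
Suppose that all members of a family of patches over $Y_0$ have degree at most $n$. Then there is a nonempty semialgebraic set $Y_1\subset Y_0$, with $\dim Y_1\geq\dim Y_0-C_0$, on which $V_y$ is constant.
\end{lemma}

\begin{proof}
Write $\eta=(\eta_{k+1},\dots,\eta_n)$. The projection of $\overline{V_y}$ to the coordinates $(u,x_j)$ is dense in a hypersurface of degree at most $n$. So there are nonzero real polynomials $P_{k+1},\dots,P_n$ of degree at most $n$ with
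\begin{equation}\label{eq:Pj}
P_j(u,\eta_j(y,u))=0\qquad\text{for all }u\in U.
\end{equation}
The pairs $(y,P)$ with this property form a semialgebraic set of dimension at least $\dim Y_0$, and $P$ ranges over a space of dimension at most $C_0$. Hence the fiber over some $P$ has a connected component $Y_1$ of dimension at least $\dim Y_0-C_0$. For $u$ in a dense subset of $U$, none of the polynomials $P_j(u,\cdot)$ is zero. For such $u$, the continuous map $\eta(\cdot,u)$ takes finitely many values on $Y_1$, so it is constant there. By continuity this holds for every $u\in U$.
\end{proof}

\begin{theorem}\label{thm:asym}
For every closed convex semialgebraic set $K$ and $1\leq k\leq\dim K$,
\[
c_k(K,d)=\gamma_k(K)\,\frac{d^k}{k!}+O(d^{k-1})\qquad(d\to\infty).
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the lower bound.} Let $d\geq n+1$, and consider the family \eqref{eq:inM} for $Y=\Sigma_k$. If some $V_F$ has degree greater than $n$, then Lemmas~\ref{lem:key}(a) and~\ref{lem:hilb}(b) give $c_k(K,d)\geq(n+1)\beta(d)\geq\gamma_k(K)\beta(d)$.

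Otherwise Lemma~\ref{lem:freeze} provides a set $Y_1$ on which $V_F$ is a fixed patch $V$. For $F\in Y_1$, the map $-F$ is a normal field along $V$, so $F(x)\in E_x(V)$ for all $x\in V$. Lemmas~\ref{lem:count} and~\ref{lem:hilb}(b) give
\[
\codim Y_1\geq\rho(V)H_V(d)\geq\gamma_k(K)\beta(d).
\]
In both cases $c_k(K,d)\geq\gamma_k(K)\beta(d)-C_0$, and $\beta(d)=d^k/k!+O(d^{k-1})$.

\emph{Step 2: the upper bound.} Fix a patch $V$ attaining $\gamma_k(K)$, and put $r:=n-\rho(V)$. Choose normal fields $G_1,\dots,G_r$ along $V$ that are linearly independent at a point $x_0\in V$, and let $d_0$ bound their degrees. For $d\geq d_0$, let $S\subset\cP_d^n$ be the space of maps
\[
F=F_0-\sum_{i=1}^ra_iG_i,\qquad F_0\in(I(V)\cap\cP_d)^n,\quad a_i\in\cP_{d-d_0}.
\]
The map $F$ determines each $a_i$ on a neighborhood of $x_0$ in $V$, and hence on $V$. Therefore $\codim S=nH_V(d)-rH_V(d-d_0)$. The inequalities $a_i(x_0)>0$ define a nonempty open subset of $S$. For $F$ in this subset, all points of $V$ near $x_0$ are solutions. So $c_k(K,d)\leq\codim S$, and \eqref{eq:hilb} completes the proof.
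\end{proof}

The minimum that defines $\gamma_k(K)$ need not be attained by a flat patch.

\begin{example}\label{ex:balls}
Let $n\geq3$, and let $K$ be the intersection of the balls of radius $2$ centered at the unit vectors $e_1,\dots,e_{n-1}$. Their boundaries meet in a circle, along which the maps $x-e_i$ are independent normal fields. So an arc of this circle has $\deg V=2$ and $\rho(V)=1$. An open segment in $K$ lies in the interior of $K$ and has $\rho(V)=n$. Hence $\gamma_1(K)=2$ and
\[
c_1(K,d)=2d+O(1).
\]
If $\Sol(K,F)$ contains a segment, then $F$ vanishes on a line. Such maps have codimension at least $n(d+1)-2(n-1)$. Thus, for large $d$, the solution set of almost every $F\in\Sigma_1$ contains no segment.
\end{example}

\begin{example}
Let $K$ be the cone of positive semidefinite $r\times r$ matrices, so that $n=\binom{r+1}{2}$. The normal cone at a nonzero matrix has dimension at most $\binom r2=n-r$, so $\rho(V)\geq r$ for every patch. Along an open ray of rank-one matrices the normal cone is constant and has dimension $n-r$. Hence $\gamma_1(K)=r$, and semidefinite complementarity problems with infinitely many solutions have codimension $rd+O(1)$.
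\end{example}

\section{Stationary points of fractional programs}\label{sec:stat}

Fix a polynomial $q$ that is positive on $K$, and let $d\geq\deg q$. The case $q=1$ is polynomial optimization. As in \cite[Remark 4.5]{Hieu}, the set of stationary points of $p/q$ on $K$ is
\[
\Stat(K,p/q)=\{x\in K:-\nabla(p/q)(x)\in N_K(x)\}.
\]
Gradient operators form a small subspace of all operators, so the preceding theorems do not determine how often this set is large. Let $c_k^*(K,d)$ be the codimension in $\cP_d$ of the set
\[
\Sigma_k^*:=\{p\in\cP_d:\dim\Stat(K,p/q)\geq k\},
\]
and put
\[
\gamma_k^*(K):=\min_{V\subset K}\ \deg V\cdot(\rho(V)-k+1)\leq n.
\]

\begin{theorem}\label{thm:stat}
For every closed convex semialgebraic set $K$ and $1\leq k\leq\dim K$, the following hold.
\begin{enumerate}
\item[\rm(a)] $c_k^*(K,d)\geq\binom{d+k}{k}-1$. Equality holds if $K$ has a perfect face of dimension $k$, and for $d\geq3$ it holds only in that case.
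\item[\rm(b)] $c_k^*(K,d)=\gamma_k^*(K)\,d^k/k!+O(d^{k-1})$ as $d\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:fam}, there are a Nash manifold $Y_0\subset\Sigma_k^*$ of dimension $\dim\Sigma_k^*$, a stratum $\cM$, and a family of patches such that
\begin{equation}\label{eq:inM2}
\big(x,\nabla(p/q)(x)\big)\in\cM\qquad\text{for all }p\in Y_0,\ x\in V_p.
\end{equation}

\emph{Step 1: the inequality in {\rm(a)}.} We argue as in the envelope theorem. By (N1), the gradient of $p/q$ at $\xi(p,u)$ is orthogonal to all first derivatives of $\xi$ at $(p,u)$. Hence the value $\sigma(p):=(p/q)(\xi(p,u))$ does not depend on $u$, and its derivative $\dot\sigma$ in a direction $\dot p\in T_pY_0$ satisfies
\begin{equation}\label{eq:env}
\dot p=\dot\sigma\,q\quad\text{on }V_p.
\end{equation}
Thus $T_pY_0\subset\R q+(I(V_p)\cap\cP_d)$. For every $p\in Y_0$ we obtain
\begin{equation}\label{eq:statlow}
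c_k^*(K,d)\geq H_{V_p}(d)-1\geq B-1.
\end{equation}

\emph{Step 2: the case of equality.} Let $Q$ be a perfect face of dimension $k$, and let $x_0\in\ri Q$. The space $S$ of all $p\in\cP_d$ for which $p/q$ is constant on $Q$ has codimension $B-1$. For $p\in S$, the gradient of $p/q$ along $Q$ is orthogonal to $\aff Q$, so it lies in the span of $N_K(Q)$. Hence the condition $-\nabla(p/q)(x_0)\in\ri N_K(Q)$ is open in $S$, and it makes all points of $Q$ near $x_0$ stationary. It holds for $p(x)=-\langle v,x-x_0\rangle$ with $v\in\ri N_K(Q)$. So $c_k^*(K,d)=B-1$.

Conversely, let $d\geq3$ and $c^*_k(K,d)=B-1$. By \eqref{eq:statlow} and Lemma~\ref{lem:hilb}(a), all patches $V_p$ are flat. Take $y=p$, $L$, $s$, and $T'$ as in Lemma~\ref{lem:hull}, and write $V=V_p$. By (N2), $N(x)$ is a fixed space $N\subset L^\perp$ for $x\in V$, so $\dim N^\perp=s$.

Let $\dot p\in T'$. The vector $\dot\xi(u)$ lies in $L$, and its first $k$ coordinates vanish. Since $L$ is a graph over these coordinates, $\dot\xi(u)=0$. Differentiating \eqref{eq:inM2} and using \eqref{eq:strata}, we get $\nabla(\dot p/q)\in N$ on $V$. By \eqref{eq:env}, the polynomial $w:=\dot p-\dot\sigma q$ satisfies $w=0$ and $\nabla w\in N$ on $V$. In affine coordinates adapted to $\aff V$ and $N^\perp$, these conditions say that $B+(s-k)A$ distinct coefficients of $w$ vanish. So $T'$ has codimension at least $B-1+(s-k)A$ in $\cP_d$, and
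\[
c_k^*(K,d)\geq B-1+(s-k)(A-k-1).
\]
Since $A>k+1$ for $d\geq3$, we have $s=k$, and (N3) provides the face.

\emph{Step 3: the lower bound in {\rm(b)}.} We start with a construction valid for any patch $V$. For $j>k$, choose a nonzero polynomial $P_j(u,x_j)\in I(V)$ of least degree. As in \eqref{eq:Pj}, this degree is at most $\deg V$. The polynomial $P_j$ involves $x_j$, so $\partial P_j/\partial x_j\notin I(V)$ by minimality. Hence
\[
\Delta:=\prod_{j>k}\partial P_j/\partial x_j
\]
is nonzero on a dense open subset of $V$. On that subset, the vectors $\nabla P_j(x)$ form a basis of $(T_xV)^\perp$.

Now let $d\geq2n+1$. If some $V_p$ has degree greater than $n$, then \eqref{eq:statlow} and Lemma~\ref{lem:hilb}(b) give $c_k^*(K,d)\geq(n+1)\beta(d)-1$. Otherwise Lemma~\ref{lem:freeze} provides a set $Y_1$ on which $V_p$ is a fixed patch $V$ of degree at most $n$. For $p\in Y_1$, the polynomial $w:=p-\sigma(p)q$ vanishes on $V$, and $\nabla w=q\nabla(p/q)$ on $V$. So $-\nabla w$ is a normal field along $V$. Hence $Y_1\subset\R q+R$, where
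\[
R:=\{w\in I(V)\cap\cP_d:\ \nabla w(x)\in E_x(V)\ \ \forall x\in V\}.
\]
Consider the linear map $a\mapsto\sum_{j>k}a_jP_j$ from $\cP_{d-n}^{n-k}$ to $I(V)\cap\cP_d$. The gradient of the image on $V$ is $\sum_ja_j\nabla P_j$. If the image lies in $R$, then at each $x\in V$ with $\Delta(x)\neq0$ the vector $a(x)$ lies in a fixed subspace of $\R^{n-k}$ of codimension at least $\rho(V)-k$. By Lemma~\ref{lem:count}, $R$ has codimension at least $(\rho(V)-k)H_V(d-n)$ in $I(V)\cap\cP_d$. So its codimension in $\cP_d$ is at least $(\rho(V)-k+1)H_V(d-n)$. In both cases,
\[
c_k^*(K,d)\geq\gamma_k^*(K)\beta(d-n)-C_0-1.
\]

\emph{Step 4: the upper bound in {\rm(b)}.} Fix a patch $V$ attaining $\gamma_k^*(K)$, with $P_j$ and $\Delta$ as above, and put $r:=n-\rho(V)$. Choose normal fields $G_1,\dots,G_r$ along $V$ that are linearly independent at a point $x_0\in V$. Independence is an open condition, so we may assume that $\Delta(x_0)\neq0$.

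A vector in $(T_xV)^\perp$ is determined by its last $n-k$ coordinates. Comparing these coordinates, we find that $\Delta G_i=\sum_{j>k}b_{ij}\nabla P_j$ on $V$, where $b_{ij}:=(G_i)_j\,\Delta/(\partial P_j/\partial x_j)$ is a polynomial. Hence the polynomials $w_i:=\Delta\sum_jb_{ij}P_j\in I(V)$ satisfy $\nabla w_i=\Delta^2G_i$ on $V$.

Let $S$ be the space of all $w\in I(V)\cap\cP_d$ such that $\nabla w(x)$ lies in the span of $G_1(x),\dots,G_r(x)$ for all $x\in V$ near $x_0$. Keep the last $n-k$ coordinates of the $G_i$, and add $\rho(V)-k$ constant vectors to obtain a basis of $\R^{n-k}$ at $x_0$. By Cramer's rule, the condition on $\nabla w$ says that $\rho(V)-k$ polynomials, depending linearly on $w$, vanish on $V$. Their degrees are at most $d+d_0$, with $d_0$ independent of $d$. Therefore
\[
\codim S\leq H_V(d)+(\rho(V)-k)H_V(d+d_0).
\]
For $w\in S$, we have $-\nabla w=\sum_ia_iG_i$ on $V$ near $x_0$, with continuous functions $a_i$. The inequalities $a_i(x_0)>0$ define an open subset of $S$, which contains $-\sum_iw_i$ when $d$ is large. Since $\nabla(w/q)=\nabla w/q$ on $V$, this subset lies in $\Sigma_k^*$. So $c_k^*(K,d)\leq\codim S$, and \eqref{eq:hilb} completes the proof.
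\end{proof}

\begin{example}
On the orthant, and on every polytope of positive dimension, the polynomials of degree at most $d$ with infinitely many stationary points have codimension exactly $d$. On a Euclidean ball in $\R^n$ with $n\geq2$, a curve in the boundary has $\deg V\geq2$ and $\rho(V)=n-1$, while a curve in the interior has $\rho(V)=n$. Hence $\gamma_1^*(K)=n$, and the codimension is $nd+O(1)$.
\end{example}

\end{document}
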